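# Steiner-tree type algorithms are nearly Bayes optimal for cascades on every network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reconstruction of a community $S$ that has grown through a network as an independent cascade, given a noisy signal at each node. We show that a constant amount of extra signal per node replaces unlimited computation. Given any node signals and one more bit per node with a small constant error rate, a polynomial-time algorithm matches the Bayes-optimal error for the original signals, up to $\epsilon(\mathrm E|S|+\log n)$. The error rate depends only on $\epsilon$. The result holds for every undirected network on $n$ nodes and all transmission probabilities, and it extends to directed networks with a bounded reproduction number. For Gaussian signals of strength $\mu$, efficiency costs an additive constant in $\mu^2$. The algorithm solves a fractional prize-collecting Steiner problem with an entropy term. Under standard hardness assumptions, the extra signal cannot be dropped, and the theorem fails if a node needs two active neighbors to join.

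## 1 Introduction

Outbreaks, groups of adopters and signaling pathways are connected sets that we see only through noisy measurements at the nodes. A common way to find them is to turn measurements into prizes and edge reliabilities into costs, and then to compute a prize-collecting Steiner tree (Bailly-Bechet et al., 2011).

Chiang, Lam, Liu and Poor (2013) asked why this works. Their positive results concern homogeneous networks, such as the small world model, where connected sets are few enough for a union bound. For power-law networks they gave a negative result, by hiding the community among the neighbors of a hub.

This leaves the practical case unexplained. Real networks have hubs, and their edges vary greatly in strength. If every pair of nodes interacts with some tiny probability, then every set is connected, and counting connected sets says nothing. Real communities, however, are grown by a random process. The natural benchmark is therefore the Bayes-optimal detector for the given network and process. We ask whether an efficient algorithm can compete with it on every network.

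**Our contribution.** We prove that one can, at the price of a constant amount of extra signal per node (Theorem 2.1). The constant is independent of the network, while the information needed for recovery can be of order $\log n$ per member. The proof has two parts.

1. We show that an entropy-regularized packing relaxation gains no more from noise than a true log-likelihood ratio does, once every prize is lowered by a constant. This gives a nearly Bayes-optimal detector for any prior that can be coded piece by piece with little waste (Section 3).
2. We show that every undirected cascade can be coded by trees with $O(\log n)$ nodes, wasting $O(1)$ nats per member (Section 4).

Section 5 gives two conditional lower bounds. The longer proofs are in the appendices.

**Related work.** Steiner-type methods for cascades sample trees (Xiao et al., 2018) or approximate a most likely cascade (Mishra et al., 2026). Their guarantees concern the sampling or optimization problem, and do not compare the error with the Bayes error.

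The closest work in aim is on belief propagation (Altarelli et al., 2014). Ghio et al. (2023) give numerical evidence that it is Bayes optimal for spreading processes on sparse random graphs over wide parameter ranges. They also look for a computationally hard phase and find none. For the task of recovering the infected set, we prove that any hard phase has bounded width, on every undirected network. We know of no earlier guarantee of this kind.

Worst-case results for anomalous clusters concern lattices (Arias-Castro et al., 2011) or sets with small cuts (Yu et al., 2022). Mossel et al. (2023) and Lee et al. (2025) determine information-theoretic limits for general planted structures, without efficient algorithms.

We borrow several tools. Relaxations over small subtrees are standard for Steiner trees (Byrka et al., 2013), as is the duality between entropy maximization and counting (Singh and Vishnoi, 2014). Bounding risk by coding redundancy goes back to Barron and Cover (1991). Color coding is due to Alon et al. (1995) and was applied to pathways by Scott et al. (2006). Our edge weights adapt the minimum-degree rule of Abdullah et al. (2015), and we use a lemma of David and Feige (2018) about that rule.

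## 2 Model and main result

Logarithms are natural, $H$ is entropy and $I$ is mutual information. The letter $C$ denotes absolute constants. Running times count arithmetic operations, including $\exp$ and $\log$.

**The community.** Let $V$ have $n\ge2$ nodes. Each edge $uv$ is *live* independently with a known probability $q_{uv}$, where $q_{uu}=0$. A source $s$ is drawn from an arbitrary law, independently of the edges. The community $S$ is the set of nodes reachable from $s$ along live edges. This is the independent cascade model (Kempe et al., 2003). It is *undirected* or *directed* according to whether edges are unordered or ordered pairs. Independent seeding of many nodes can be modeled by joining them to an added source. We write
$$k=\mathrm E|S|,\qquad \bar k=k+\log n,\qquad \rho=\max\Big\{1,\ \frac1k\,\mathrm E\sum_{u\in S}\sum_v q_{uv}\Big\}.$$
Thus $\rho$ is the average reproduction number of a member, truncated below at 1.

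**The signals.** Given $S$, the signals $Y_v$ are independent, with law $P_v$ if $v\in S$ and $Q_v$ otherwise. These laws are arbitrary, and we assume that their likelihood ratios can be evaluated. In particular, some nodes may be observed exactly and others not at all. The *Bayes error* is
$$R^*=\inf_{\tilde S}\ \mathrm E\,|\tilde S(Y)\,\triangle\, S|\le k,$$
where the infimum is over all detectors, with no limit on computation.

Our detector also sees *auxiliary bits*. The bit $B_v$ is the indicator of $v\in S$, flipped independently with probability $\eta$. For constant $\eta$ and $k=o(n)$, only a vanishing share of the expected number of positive bits comes from members.

**Theorem 2.1.** *Let $\theta\ge3$ and $\eta=\theta^{-2}e^{-\theta}$. There is a randomized detector $\hat S(Y,B)$, running in time polynomial in $n$ and $\theta$, with the following guarantees.*

*(a) For every undirected cascade and all signal laws,*
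$$\mathrm E|\hat S\triangle S|\ \le\ \min\Big\{R^*,\frac{H(S)}{\theta}\Big\}+C\,\frac{\log\theta}{\theta}\,\bar k .$$

*(b) For every directed cascade, the same bound holds with $\log(\theta\rho)$ in place of $\log\theta$. It remains true if $S$ is the node set of a rooted tree of live edges, directed away from the root and chosen by any rule.*

*The detector does not need $k$, $\rho$, the law of the source, or the rule in (b).*

Part (b) covers cascades that are stopped early or pruned by interventions. In the usual signal models, the auxiliary bits can be split off from the data.

**Corollary 2.2.** *Consider any undirected cascade, and let $0<\epsilon<1/2$.*

*(a) Let $R^*(\mu)$ be the Bayes error for $P_v=N(\mu,1)$ and $Q_v=N(0,1)$. There is $C_\epsilon=O(\epsilon^{-1}\log\epsilon^{-1})$ such that a polynomial-time detector, given only signals of strength $\sqrt{\mu^2+C_\epsilon}$, has error at most $R^*(\mu)+\epsilon\bar k$.*

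*(b) Run at strength $\mu$ itself, this detector has error at most $R^*(\mu)+2\epsilon\bar k$ for all $\mu^2\in[0,\infty)$ outside a set of Lebesgue measure $C_\epsilon(1+1/\epsilon)$ or less.*

*(c) Suppose each node takes independent copies of a test with laws $P\neq Q$. For every $r$, a polynomial-time detector with $r+C(\epsilon,P,Q)$ copies comes within $\epsilon\bar k$ of the Bayes error for $r$ copies.*

For example, let $k\ge\log n$, and suppose some detector has error $o(k)$ at strength $\mu_n\to\infty$. Letting $\epsilon\to0$ slowly in (a), an efficient detector has error $o(k)$ at strength $\mu_n+o(1)$.

The entropy term in Theorem 2.1 shows that hubs are not by themselves an obstacle.

**Corollary 2.3.** *Suppose every nonzero $q_{uv}$ of an undirected cascade is at least $q_0$. Then the bits $B$ alone give error at most $\epsilon\bar k$ in polynomial time, for some $\theta=O(\epsilon^{-1}\log\frac1{\epsilon q_0})$. This holds whatever the degrees are.*

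## 3 A fractional Steiner-tree type detector

The usual prize-collecting objective, with log-likelihood prizes and edge costs $\log(1/q_{uv})$, cannot give Theorem 2.1 even if it is optimized exactly. Take the complete graph with $q_{uv}=2/n$, so that $k=\Theta(n)$. At a large constant Gaussian strength, thresholding is already accurate. Yet with high probability every prize is $o(\log n)$, while every edge costs $\log(n/2)$, so the best tree is a single node. The objective ignores how many trees explain the same set. We correct this with an entropy term.

A *dictionary* is a finite set of *pieces*. Each piece $X$ has a nonempty set of nodes and a weight $\nu_X>0$, with $\sum_X\nu_X\le1$. Different pieces may have the same node set. For a nonnegative vector $x=(x_X)$, the *load* of $v$ is $x(v)=\sum_{X\ni v}x_X$. We call $x$ a *packing* if all loads are at most 1. A function on nodes is extended to sets and pieces by summation.

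For prizes $c\in\mathbb R^V$, define
$$\Phi_c(x)=\sum_v c_v\,x(v)-\sum_X x_X\log\frac1{\nu_X}+\sum_Xx_X\log\frac e{x_X},\qquad F(c)=\max_{x\text{ a packing}}\Phi_c(x).$$
The three terms are prize, cost and entropy. Note that $F$ is nondecreasing in $c$.

Let $\ell_v=\log\frac{dP_v}{dQ_v}(Y_v)$. The detector has three steps.

- *Step 1.* Set $c_v=\ell_v+\theta B_v-5$.
- *Step 2.* Find a packing $x$ with $\Phi_c(x)\ge F(c)-1/\theta$.
- *Step 3.* Put each $v$ in $\hat S$ with probability $B_v\,x(v)$.

Fractional packings can be far from integral ones, so one might expect them to overfit. The following lemma rules this out for every dictionary.

**Lemma 3.1.** *Let $c\in\mathbb R^V$ be fixed, let $(\xi_v)$ be independent bounded random variables, and put $\beta_v=\mathrm E(e^{\xi_v}-1)_+$. Then*
$$\mathrm E\exp F(c+\xi)\le\exp F(c+e\beta).$$
*In particular, $\mathrm EF(c+\xi)\le F(c+e\beta)$.*

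A *tiling* of $S$ is a random set $\mathcal X$ of pieces whose node sets partition $S$. We take it to be independent of the signals given $S$. Its *redundancy* is
$$\mathrm E\sum_{X\in\mathcal X}\log\frac1{\nu_X}-H(\mathcal X).$$

**Proposition 3.2.** *Let $S$ be any random nonempty set that has a tiling of redundancy at most $\Delta$, where $\Delta\ge0$. Suppose the $\ell_v$ are bounded, and let $\theta,\eta$ be as in Theorem 2.1. Then*
$$\mathrm E|\hat S\triangle S|\le\frac{I(S;B\mid Y)}\theta+\frac{C(k+\Delta)}\theta,\qquad I(S;B\mid Y)\le(\theta+2\log\theta)R^* .$$

Step 2 reduces to evaluating the sum $Z(\psi)=\sum_X\nu_Xe^{\psi(X)}$ for $\psi\in\mathbb R^V$.

**Lemma 3.3.** *Let $M\ge\max_vc_v$ be a positive integer. Step 2 can be done with $\mathrm{poly}(n,M,\theta)$ operations and evaluations of $Z$.*

These three statements are proved in Appendices B–D.

## 4 A dictionary for cascades

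We need a dictionary with small redundancy for which $Z$ is easy to compute.

Given weights $w(u,v)\ge0$, let $w(u)=\sum_vw(u,v)$ and $K(u,v)=w(u,v)/w(u)$, with $0/0=0$. Add a symbol $0\notin V$ and set $K(0,v)=1/n$. Let $L=\lceil\log n\rceil$ and $m=\min(n,2L)$. By Fact A.1, we can build $n^{O(1)}$ colorings $V\to\{1,\dots,m\}$ such that each set of at most $m$ nodes gets distinct colors under one of them. Call this family $\mathcal C$.

A piece consists of a coloring $\chi\in\mathcal C$ and a labeled ordered tree with $j\ge1$ edges. The root carries a label from $V\cup\{0\}$, called the *anchor*. The other vertices carry nodes of distinct $\chi$-colors, and these $j$ nodes form the node set of the piece. Its weight is
$$\nu_X=\frac{8^{-j}}{|\mathcal C|(n+1)}\prod_{\text{edges }(u,v)}K(u,v),$$
with edges directed away from the root. Pieces of weight zero are discarded. There are at most $4^j$ ordered trees with $j$ edges, and each row of $K$ sums to at most 1. Hence $\sum_X\nu_X\le\sum_{j\ge1}2^{-j}=1$.

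**Lemma 4.1.** *For this dictionary, $Z$ can be evaluated in time $n^{O(1)}$.*

*Proof.* For a set $\Gamma$ of colors, define $a_\chi(u,\emptyset)=1$ and
$$a_\chi(u,\Gamma)=\sum_{v:\chi(v)\in\Gamma}\frac{K(u,v)e^{\psi_v}}8\sum_{\Gamma_1\sqcup\Gamma_2=\Gamma\setminus\{\chi(v)\}}a_\chi(v,\Gamma_1)\,a_\chi(u,\Gamma_2).$$
The recursion splits a tree with anchor $u$ at its first child $v$. So $|\mathcal C|(n+1)Z(\psi)$ is the sum of $a_\chi(u,\Gamma)$ over all $\chi$, all $u$ and all $\Gamma\ne\emptyset$. The time is $O(|\mathcal C|n^23^m)$. □

**Proposition 4.2.** *Let $T$ be a random rooted tree with node set $S$. Then $S$ has a tiling of redundancy at most $\Delta_w(T)+C\bar k$, where*
$$\Delta_w(T)=\mathrm E\sum_{(u,v)\in T}\log\frac1{w(u,v)}-H(T)+\mathrm E\sum_{u\in S}w(u).$$

In a dense network, $w=q$ makes the last term too large. For undirected networks, a local rescaling repairs this.

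**Proposition 4.3.** *For an undirected cascade, let*
$$d_u=1+\sum_vq_{uv},\qquad w(u,v)=\frac{q_{uv}}{\min(d_u,d_v)}.$$
*There is a random rooted tree $T$ with node set $S$ and $\Delta_w(T)\le10k$.*

The two propositions are proved in Appendices E and F.

*Proof of Theorem 2.1.* We first make the likelihood ratios bounded. Let $\alpha=1/(\theta n^2)$. Replace $P_v$ by $(1-\alpha)P_v+\alpha Q_v$, and $Q_v$ by $(1-\alpha)Q_v+\alpha P_v$. The joint law of $(S,Y,B)$ moves by at most $n\alpha$ in total variation. So the error of every detector, and hence $R^*$, changes by at most $1/\theta$. It therefore suffices to design and analyze the detector for the modified laws, where $|\ell_v|\le\log(\theta n^2)$. Lemmas 3.3 and 4.1 then give the running time.

For (a), Propositions 4.2 and 4.3 give redundancy at most $C\bar k$.

For (b), let $T$ be a tree of live edges that spans $S$. Every rooted tree $t$ has $\Pr[T=t]\le\prod_{e\in t}q_e$, so $H(T)\ge\mathrm E\sum_{e\in T}\log(1/q_e)$. With $w=q/\rho$ we get $\Delta_w(T)\le k\log\rho+k$. The kernel $K$ does not depend on $\rho$.

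Both parts now follow from Proposition 3.2, using $R^*\le k$ and $I(S;B\mid Y)\le H(S)$. □

## 5 Lower bounds

The hardness assumptions used here are stated in Appendix A. The first result shows that Theorem 2.1 needs some extra signal.

**Proposition 5.1.** *Suppose Assumption A.4 (syndrome decoding) holds. For every polynomial-time detector that sees only $Y$, there are undirected cascades and signal laws with $k=n^{\Omega(1)}$ and $R^*=o(k)$ on which its error is at least $(1-o(1))k$.*

The second shows that auxiliary bits do not make every growth process easy. In a *two-neighbor process*, nodes are seeded independently, and a further node joins once two of its in-neighbors have joined.

**Proposition 5.2.** *Suppose Assumption A.5 (planted clique) holds, and fix any $\eta\in(0,1/2)$. There are two-neighbor processes and signal laws with $k=n^{\Omega(1)}$ and $R^*=o(k)$ on which every polynomial-time detector that sees $Y$ and $B$ has error at least $k/50$ for large $n$.*

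## 6 Conclusion

A Steiner-tree type algorithm competes with the Bayes detector whenever the community grows as an undirected cascade. The network need not be homogeneous. Three questions remain open.

- Can the dependence on $\rho$ be removed for directed networks?
- Is extra signal necessary when all nodes have the same signal laws? Proposition 5.1 uses different laws at different nodes.
- Can the large polynomial running time be made practical?

## A Known results and assumptions

**Fact A.1** (Naor et al., 1995). *For $m\le n$, one can construct in time $2^{O(m)}n\log n$ a family of $2^{O(m)}\log n$ maps $V\to\{1,\dots,m\}$ such that every $m$-subset is mapped injectively by one of them.*

**Fact A.2** (David and Feige, 2018, Lemma 3 applied to effective resistances). *Give each edge of a connected simple graph on $N$ vertices a resistance equal to the smaller degree of its endpoints. Then there is a spanning tree whose edges have effective resistances, measured in the whole graph, summing to at most $9N$.*

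**Fact A.3** (see Lyons and Peres, 2016). *In a connected electrical network, let $\tau$ be the sum over spanning trees of the product of their conductances. Identifying two vertices multiplies $\tau$ by the effective resistance between them (Kirchhoff), and increases no effective resistance (Rayleigh).*

We also use Harris's inequality, which says that increasing events of independent edges are positively correlated. The Donsker–Varadhan inequality is $\mathrm E_Pf\le\mathrm{KL}(P\|Q)+\log\mathrm E_Qe^f$.

The next two assumptions are used only in Section 5, where algorithms are ordinary randomized polynomial-time algorithms.

**Assumption A.4** (syndrome decoding; cf. Fischer and Stern, 1996). *Let $A\in\mathbb F_2^{m\times2m}$ be uniform, and let $x\in\mathbb F_2^{2m}$ have independent $\mathrm{Bernoulli}(1/20)$ entries. Every polynomial-time test has advantage $o(1)$ in telling $(A,Ax)$ from $A$ paired with an independent uniform vector.*

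**Assumption A.5** (planted clique; cf. Brennan et al., 2018). *Fix $p\in(0,1/2]$. Plant a clique in $G(N,p)$ on a set that contains each vertex independently with probability $N^{-2/3}$. Every polynomial-time test has advantage $o(1)$ in telling the result from $G(N,p)$.*

## B Proof of Lemma 3.1

We begin with the dual program. For $\psi\le c$, put
$$x^\psi_X=\nu_Xe^{\psi(X)},\qquad D_c(\psi)=\sum_v(c_v-\psi_v)+Z(\psi).$$
The inequality $a\log(eb/a)\le b$, with $a=x_X$ and $b=x_X^\psi$, gives
$$\Phi_c(x)\le\sum_v(c_v-\psi_v)\,x(v)+Z(\psi),\tag{1}$$
with equality when $x=x^\psi$. Hence $F(c)\le D_c(\psi)$. In particular, $F(0)\le Z(0)\le1$.

The function $D_c$ has compact sublevel sets on $\{\psi\le c\}$, so it has a minimizer $\psi$. There the derivative $\partial D_c/\partial\psi_v=x^\psi(v)-1$ is at most zero, and it equals zero if $\psi_v<c_v$. So $x^\psi$ is a packing, and (1) gives
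$$F(c)=\Phi_c(x^\psi)=D_c(\psi).$$

Now fix a node $v$, and let $a=x^\psi(v)\in[0,1]$. For $t\le g$, the vector $\psi+t\mathbf 1_v$ is dual feasible for the prizes $c+g\mathbf 1_v$. Each piece counts $v$ at most once, so
$$F(c+g\mathbf 1_v)-F(c)\le g-t+a(e^t-1).$$
We claim that
$$\exp\big(F(c+g\mathbf 1_v)-F(c)\big)\le1+ea(e^g-1)_+.\tag{2}$$

- If $g\le0$, this follows from monotonicity.
- If $g>0$ and $ae^g\le1$, take $t=g$ and use $e^z\le1+ez$ for $z\in[0,1]$.
- If $ae^g>1$, take $t=-\log a$. The left side of (2) is then at most $ae^{1-a}+e^{1-a}a(e^g-1)$, and $ae^{1-a}\le1$.

Put $g=\xi_v$ in (2) and take expectations:
$$\mathrm E\exp F(c+\xi_v\mathbf 1_v)\le\exp\big(F(c)+ea\beta_v\big)\le\exp F(c+e\beta_v\mathbf 1_v).$$
The last step evaluates the objective for the new prizes at the packing $x^\psi$.

This bound holds for every fixed $c$. By independence, we may therefore replace $\xi_v$ by $e\beta_v$ one node at a time. The second assertion follows from Jensen's inequality. □

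## C Proof of Proposition 3.2

Write $I=I(S;B\mid Y)$ and $U=\{v:B_v=1\}$. Let $x$ be the packing from Step 2. Then
$$\mathrm E|\hat S\triangle S|=\big(k-\mathrm E\,x(S\cap U)\big)+\mathrm E\,x(U\setminus S).\tag{3}$$
For any other prize vector $c'$, the inequality $F(c')\ge\Phi_{c'}(x)$ gives
$$\sum_v(c_v-c'_v)\,x(v)\ge F(c)-F(c')-1/\theta.\tag{4}$$
We apply (4) to two vectors that depend on $S$. Let $Q=\bigotimes_vQ_v$, and let $\kappa$ be the relative entropy of the law of $Y$ with respect to $Q$. Since $\ell(S)$ is the log-density of $Y$ given $S$ with respect to $Q$, we have $\mathrm E\,\ell(S)=I(S;Y)+\kappa$.

**The information in $B$.** Let $\pi_S$ be the law of $B$ given $S$. The true law of $B$ given $Y$ minimizes expected relative entropy from $\pi_S$. Hence every detector $\tilde S(Y)$ satisfies
$$I\le\mathrm E\,\mathrm{KL}(\pi_S\|\pi_{\tilde S})\le\log(1/\eta)\,\mathrm E|\tilde S\triangle S|.$$
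This proves the second assertion of the proposition. It also shows that $I\le2\theta k$.

**A lower bound on $F(c)$.** The posterior marginals $x^*_X=\Pr[X\in\mathcal X\mid Y,B]$ form a packing, with loads $\Pr[v\in S\mid Y,B]$. A $\mathrm{Bernoulli}(p)$ variable has entropy at most $p\log(e/p)$. By subadditivity, $\sum_Xx^*_X\log(e/x^*_X)$ is at least the entropy of the posterior law of $\mathcal X$. Therefore
$$\mathrm EF(c)\ge\mathrm E\,c(S)-\mathrm E\sum_{X\in\mathcal X}\log\frac1{\nu_X}+H(\mathcal X\mid Y,B).$$
The tiling determines $S$, and the signals depend on it only through $S$. So $H(\mathcal X\mid Y,B)=H(\mathcal X)-I(S;Y)-I$. Since $\theta\eta\le1$, we obtain
$$\mathrm EF(c)\ge\kappa+(\theta-6)k-I-\Delta.\tag{5}$$

**An upper bound without $B$.** Under $Q$, the $\ell_v$ are independent and $\mathrm E_Q(e^{\ell_v}-1)_+\le1$. Lemma 3.1 and $e<3$ give $\mathrm E_Q\exp F(\ell-3)\le\exp F(0)\le e$. The Donsker–Varadhan inequality then gives, under the true law,
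$$\mathrm EF(\ell-3)\le\kappa+1.\tag{6}$$

**Missed members.** Let $c'_v=\ell_v-3$ on $S$, and $c'_v=\ell_v-4+\theta B_v$ off $S$. Condition on $(S,Y)$, and apply Lemma 3.1 with $\xi_v=\theta B_v$ off $S$ and $\xi_v=0$ on $S$. Here $e\beta_v\le e\eta e^\theta=e\theta^{-2}\le1$. With (6), this gives
$$\mathrm EF(c')\le\mathrm EF(\ell-3)\le\kappa+1.$$
The difference $c_v-c'_v$ is $\theta B_v-2$ on $S$ and $-1$ off $S$. So (4) and (5) yield
$$\theta\,\mathrm E\,x(S\cap U)-\mathrm E\,x(V\setminus S)\ge(\theta-6)k-I-\Delta-2.$$
Writing $A=I+6k+\Delta+2$, this becomes
$$\theta\big(k-\mathrm E\,x(S\cap U)\big)+\mathrm E\,x(V\setminus S)\le A.\tag{7}$$
Both terms on the left are nonnegative, so each is at most $A$.

**False members.** Let $b=e^2\theta^{-2}$. Define $c^0$ and $c''$ to agree with $c$ on $S$, and off $S$ set
$$c^0_v=\ell_v-5,\qquad c''_v=c^0_v-b+(\theta+1)B_v.$$
Condition on $S$, on $Y$ and on the bits inside $S$. Apply Lemma 3.1 with $\xi_v=(\theta+1)B_v$ off $S$, for which $e\beta_v\le b$. Since $c^0\le c$, we get
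$$\mathrm EF(c'')\le\mathrm EF(c^0)\le\mathrm EF(c).$$
Off $S$ we have $c_v-c''_v=b-B_v$. So (4) and (7) give
$$\mathrm E\,x(U\setminus S)\le b\,\mathrm E\,x(V\setminus S)+1/\theta\le bA+1/\theta .$$

By (3), the total error is at most $A/\theta+e^2A/\theta^2+1/\theta$. Since $I\le2\theta k$ and $k\ge1$, this is at most $I/\theta+C(k+\Delta)/\theta$. □

## D Proof of Lemma 3.3

We use a form of iterative scaling, in the notation of Appendix B. Each load can be computed as $x^\psi(v)=Z(\psi+(\log2)\mathbf 1_v)-Z(\psi)$. Let $\gamma=1/(4\lceil\theta\rceil(nM+1))$, and start from $\psi=c-M$. Make either of the following moves for as long as one is available.

- If $x^\psi(v)>1$, lower $\psi_v$ by $\gamma$.
- If $x^\psi(v)<1-2\gamma$ and $\psi_v<c_v$, raise $\psi_v$ by $\gamma$.

Each $c_v-\psi_v$ stays a nonnegative multiple of $\gamma$. Consider the potential
$$(1-\gamma)\sum_v(c_v-\psi_v)+Z(\psi).$$
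It is nonnegative, and initially at most $nM+1$. A lowering changes it by at most
$$(1-\gamma)\gamma-(1-e^{-\gamma})\le-\gamma^2/2.$$
Since $e^\gamma-1\le\gamma+\frac34\gamma^2$, a raising changes it by at most
$$-(1-\gamma)\gamma+(1-2\gamma)(e^\gamma-1)\le-\gamma^2/4.$$
So the procedure stops within $4(nM+1)/\gamma^2$ moves. At that point $x^\psi$ is a packing, and (1) gives
$$F(c)-\Phi_c(x^\psi)\le\sum_v(c_v-\psi_v)\big(1-x^\psi(v)\big)\le2\gamma\,\frac{nM+1}{1-\gamma}\le\frac1\theta.\qquad\square$$

## E Proof of Proposition 4.2

We may assume that $w$ is positive on the edges of $T$, since otherwise the bound is infinite.

**Ordering the tree.** Make $0$ the parent of the root, and order the children of each node uniformly at random. Call the resulting ordered tree $T'$. If $u$ has $j_u$ children, then
$$H(T')=H(T)+\mathrm E\sum_{u\in S}\log j_u!,$$
$$\sum_{(u,v)\in T'}\log\frac1{K(u,v)}=\log n+\sum_{(u,v)\in T}\log\frac1{w(u,v)}+\sum_{u\in S:\,j_u>0}j_u\log w(u).$$
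Since $w(u)^{j}/j!\le e^{w(u)}$ for every $j$, we get
$$\mathrm E\sum_{(u,v)\in T'}\log\frac1{K(u,v)}-H(T')\le\Delta_w(T)+\log n.\tag{8}$$

**Cutting the tree.** Form a binary tree on $S$ by linking each node to its first child and to its next sibling. Repeatedly cut off a minimal rooted subtree with at least $L$ nodes. Each such subtree has at most $2L-1$ nodes, and fewer than $L$ nodes remain at the end. This partitions $S$ into $N\le|S|/L+1$ parts. Each part is connected in the binary tree and has at most $m$ nodes.

Consider a part with top node $v$, and let $u$ be the parent of $v$ in $T'$. By induction along the binary links, every node of the part has its $T'$-parent in the part or equal to $u$. So the part forms an ordered tree with anchor $u$. Pair it with the first coloring in $\mathcal C$ that is injective on the part.

These pieces form a tiling $\mathcal X$. Each edge of $T'$ lies in exactly one of them, so
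$$\sum_{X\in\mathcal X}\log\frac1{\nu_X}=\sum_{(u,v)\in T'}\log\frac1{K(u,v)}+|S|\log8+N\log\big(|\mathcal C|(n+1)\big).\tag{9}$$

**The entropy of the tiling.** A piece determines the binary links inside its part. To recover $T'$, it is enough to name the binary predecessor of each top node, using $0$ for the root. The missing link is a first-child link exactly when that predecessor is the anchor. Hence
$$H(T')\le H(\mathcal X)+\mathrm E[N]\log(n+1).\tag{10}$$
Finally, $|\mathcal C|=n^{O(1)}$ and $\mathrm E[N]\log n\le\bar k$. Combining (8), (9) and (10) proves the proposition. □

## F Proof of Proposition 4.3

Conditioning on the source can only reduce $H(T)$, so we may treat $s$ as fixed. Let $\omega$ be the set of live edges, and let $\delta_u$ be the number of live edges at $u$. We first show that every connected graph has many spanning trees, in a weighted sense.

**Lemma F.1.** *For every connected simple graph with $N$ vertices and degrees $\delta_u$,*
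$$\tau=\sum_{\text{spanning trees }t}\ \prod_{uv\in t}\frac1{\min(\delta_u,\delta_v)}\ \ge\ 9^{-N}.$$

*Proof.* We may assume $N\ge2$. Root the tree from Fact A.2, and list the vertices $v_1,\dots,v_N$ with parents before children. Let $r_i$ be the effective resistance between $v_i$ and its parent.

Identify $v_2,v_3,\dots$ with $v_1$ in turn. By Fact A.3, identifying $v_i$ multiplies the weighted tree count by at most $r_i$. The final network has one vertex, and its count is 1. By the AM–GM inequality,
$$\frac1\tau\le\prod_{i=2}^Nr_i\le\Big(\frac{9N}{N-1}\Big)^{N-1}\le e\,9^{N-1}\le9^N.\qquad\square$$

**The tree and its entropy.** Given $\omega$, draw a spanning tree $T$ of the live graph on $S$ with probability proportional to $\prod_{uv\in T}1/\min(\delta_u,\delta_v)$. Root it at $s$. By Lemma F.1,
$$H(T\mid\omega)\ge\mathrm E\sum_{uv\in T}\log\min(\delta_u,\delta_v)-k\log9.$$
Given $T=t$, the law of $\omega$ is supported on the event that $t$ is live. That event has prior probability $\prod_{e\in t}q_e$. Hence $I(T;\omega)\ge\mathrm E\sum_{e\in T}\log(1/q_e)$. Adding the two bounds gives
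$$\mathrm E\sum_{(u,v)\in T}\log\frac1{w(u,v)}-H(T)\le k\log9+\mathrm E\sum_{uv\in T}\log\frac{\min(d_u,d_v)}{\min(\delta_u,\delta_v)}.\tag{11}$$

**Live degrees versus expected degrees.** Charge each term of the last sum to an endpoint $u$ of smaller live degree. The term is then at most $\log(d_u/\delta_u)$. Call $u$ *thin* if $\delta_u<d_u/4$. A term charged to a node that is not thin is at most $\log4$. The terms charged to a thin node sum to at most $\delta_u\log(d_u/\delta_u)\le d_u$.

The variable $\delta_u$ has mean $d_u-1$ and variance at most $d_u$. If $d_u\ge4$, thinness requires a deviation of at least $d_u/2$, so Chebyshev's inequality gives $\Pr[u\text{ thin}]\le4/d_u$. This bound is trivial if $d_u<4$. Membership in $S$ is an increasing event and thinness is a decreasing one. By Harris's inequality,
$$d_u\Pr[u\in S,\ u\text{ thin}]\le4\Pr[u\in S].$$
So the right side of (11) is at most $(\log9+\log4+4)k\le8k$.

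**The total weight.** We have $w(u)\le1+\sum_vq_{uv}/d_v$. By Harris's inequality,
$$\sum_uq_{uv}\Pr[u\in S]\le\sum_u\Pr[u\in S,\ uv\text{ live}]=\mathrm E\big[\delta_v\mathbf 1_{v\in S}\big].$$
The equality holds because the endpoints of a live undirected edge are both in $S$ or both outside it.

If $v\in S$, a simple live path from $s$ to $v$ uses at most one edge at $v$. For each other live edge $uv$, the node $v$ is reachable without $uv$. Reachability without $uv$ is independent of the state of $uv$, and has probability at most $\Pr[v\in S]$. Therefore
$$\mathrm E\big[\delta_v\mathbf 1_{v\in S}\big]\le\Pr[v\in S]+\sum_uq_{uv}\Pr[v\in S]=d_v\Pr[v\in S].$$
It follows that $\mathrm E\sum_{u\in S}w(u)\le2k$, and so $\Delta_w(T)\le10k$. □

## G Proof of Proposition 5.1

**The network.** Let $N=2m+1$, and let $A\in\{0,1\}^{m\times N}$ be uniform. Set $p=N^{-22}$. Besides the source, there are three kinds of nodes.

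- There are $N$ *items*, each joined to the source with probability $1/20$. Each item has $N^{14}$ pendant leaves, attached with probability 1.
- Each row $t$ of $A$ has $N^5$ *masks*, each joined to the source with probability $1/2$.
- Each row $t$ has $N^{30}$ *sensors*. A sensor is joined to item $i$ with probability $pA_{ti}$, and to each mask of its row with probability $2p$.

The signals reveal exactly which sensors are in $S$, and are uninformative at all other nodes.

Let $x_i$ indicate that the edge from the source to item $i$ is live. Let $z_t$ be $\sum_iA_{ti}x_i$ plus twice the number of masks in row $t$ with a live edge to the source.

The probability that some sensor has two live edges is $O(N^{31}(pN^5)^2)=o(1)$. Outside this event, item $i$ and its leaves are in $S$ exactly when $x_i=1$. The same estimate shows that, up to $o(1)$ in total variation, the sensors in row $t$ report independent $\mathrm{Bernoulli}(pz_t)$ values given the source edges. In expectation, $O(N^{14})$ sensors have a live edge. Thus $k=(1+o(1))N^{15}/20$.

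**The Bayes error is small.** The count in row $t$ has mean $N^8z_t$ and variance $O(N^{13})$. By Chebyshev's inequality, the counts determine every $z_t$, and hence $Ax\bmod2$, with probability $1-o(1)$.

With high probability $x$ has weight at most $0.06N$. There are at most $2^{N/3}$ such vectors, and each one other than $x$ has the same syndrome with probability $2^{-m}$. So $x$ can be decoded with high probability. Hence $R^*=o(k)$ for all but an $o(1)$ fraction of the matrices $A$.

**Efficient detectors fail.** Shifting a $\mathrm{Binomial}(N^5,1/2)$ variable by at most $N$ changes its law by $O(N^{-3/2})$ in total variation. So, up to total variation $o(1)$, we may replace each $z_t$ by $(Ax\bmod2)_t$ plus twice an independent binomial. Thus $Y$ can be simulated from the syndrome alone.

Let $(A',\sigma')$ be an instance from Assumption A.4. Insert a uniform column $a$ at a uniform position $i$, draw $x_i\sim\mathrm{Bernoulli}(1/20)$, and simulate $Y$ from $\sigma'+x_ia$. Run the detector, and compare its verdict on a random leaf of item $i$ with $x_i$.

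If $\sigma'$ is uniform, the verdict is independent of $x_i$, so it is wrong with probability at least $1/20$. By the assumption, it is wrong with probability at least $1/20-o(1)$ for a true syndrome. Averaged over $A$, the detector therefore errs on at least $(1-o(1))k$ leaves. There are only $O(k)$ leaves, so this also holds for some $A$ with $R^*=o(k)$. □

## H Proof of Proposition 5.2

Take $N$ vertex nodes, each seeded with probability $\eta N^{-2/3}$. For each pair of them, add a pair node with those two as its in-neighbors. The signal of a pair node is 1 if the node is in $S$, and a fair bit otherwise. Vertex nodes have uninformative signals.

With high probability there are $(1+o(1))h$ seeds, where $h=\eta N^{1/3}$. Also $k=(1+o(1))h^2/2$. With high probability the seeds form the largest clique of the graph $Y$. Outputting that clique and its pair nodes, provided it has at most $2h$ vertices, shows that $R^*=o(k)$.

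We now simulate $(Y,B)$ from a graph as in Assumption A.5, with $p=\eta/2$. Mark each vertex with probability $\eta$, and regard the marked clique vertices as the seeds. Mark a pair of marked vertices if it is an edge of the graph. Mark every other pair with probability $p$.

Every member of $S$ is marked. Given $S$, every other node is marked independently with a known probability $p'$. This equals $p$ for pair nodes, and is at most $\eta$ for vertex nodes. Let $P$ and $Q$ be the laws of $(Y_v,B_v)$ for a member and a nonmember. In both cases $Q\ge p'P$. Draw the data from $P$ at marked nodes, and from $(Q-p'P)/(1-p')$ at unmarked ones. This gives exactly the law of $(S,Y,B)$.

Suppose a detector has error below $k/50$. With probability at least $1/2$, it errs on at most $k/25$ nodes. Let $W$ be the set of vertices that lie in at least $h/2$ pair nodes of its output. A vertex on which $W$ and the seed set disagree lies in at least $(1/2-o(1))h$ wrong pairs. So for large $N$ there are at most $h/10$ such vertices.

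Hence, with probability at least $1/2-o(1)$, the set $W$ has at least $h/2$ vertices and edge density at least $3/4$ in the input graph. By a Chernoff bound and a union bound, $G(N,p)$ contains no such set with high probability. This contradicts Assumption A.5. □

## I Remaining calculations

### I.1 Proof of Corollary 2.2

Choose $\theta=O(\epsilon^{-1}\log\epsilon^{-1})$ so that the last term in Theorem 2.1(a) is at most $\epsilon\bar k$.

For (a), define $a$ by $\Pr[N(0,1)>a/2]=\eta$, and put $C_\epsilon=a^2\le8\log(1/\eta)$. Let $Y'$ have strength $\mu'=\sqrt{\mu^2+a^2}$, and let $\zeta$ be an independent standard Gaussian vector. Given $S$, the vectors
$$Y=\frac{\mu Y'+a\zeta}{\mu'},\qquad W=\frac{aY'-\mu\zeta}{\mu'}$$
are independent Gaussian signals of strengths $\mu$ and $a$. Apply Theorem 2.1 with $B_v=\mathbf 1\{W_v>a/2\}$.

For (b), the function $f(t)=R^*(\sqrt t)$ is nonincreasing and lies in $[0,k]$. Therefore
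$$\int_{C_\epsilon}^\infty\big(f(t-C_\epsilon)-f(t)\big)\,dt\le C_\epsilon k.$$
The integrand exceeds $\epsilon k$ on a set of measure at most $C_\epsilon/\epsilon$. Exclude this set and the interval $[0,C_\epsilon]$, and apply (a).

For (c), a number of copies depending only on $\epsilon$, $P$ and $Q$ gives a test with both error probabilities at most $\eta$. Randomizing its answer makes both equal to $\eta$. This supplies $B$. □

### I.2 Proof of Corollary 2.3

Reveal the source. Then repeatedly examine an unexamined edge of positive probability from a discovered node to an undiscovered one, chosen by a fixed rule. The outcomes determine $S$.

Examining an edge of probability $q$ contributes entropy at most $q\log(e/q)\le q\log(e/q_0)$. The expected sum of $q$ over examined edges equals the expected number found live, which is $k-1$. So
$$H(S)\le\log n+k\log(e/q_0).$$
The corollary follows from Theorem 2.1(a) with uninformative $Y$. □
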